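# Shallow-light networks for the multi-level Steiner tree problem with proportional costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the cost of short connections in the multi-level Steiner tree problem, where terminals $T$ have priorities $1,\dots,\ell$ and must be joined by edges of matching rate. Algorithm GreedyMLST of Ahmed et al. selects $|T|-1$ pairs of terminals in Kruskal order and joins each pair by a shortest path. It can pay $\Theta(\log|T|)$ times the optimum $\mathrm{OPT}$, even when edge costs are proportional to rates. We ask whether this loss comes from the choice of pairs or from the use of exact shortest paths.

For proportional costs, we show that it comes from the paths. For $0<\varepsilon\le1$, the same pairs can be joined by $(1+\varepsilon)$-approximate shortest paths in a network of cost $O(1/\varepsilon)\,\mathrm{OPT}$. One can also give every terminal a $(1+\varepsilon)$-approximate shortest path to *every* higher level, at cost $O\big(\varepsilon^{-1}\min\{\ell,\varepsilon^{-1}\log(2/\varepsilon)\}\big)\mathrm{OPT}$. Both bounds hold in arbitrary undirected graphs and are tight in the worst case, the second for every $\ell\ge2$. The price of shallowness therefore stops growing after about $\varepsilon^{-1}\log(2/\varepsilon)$ levels. Our networks may contain cycles, and we show that this is unavoidable.

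## 1 Introduction

We consider networks in which more important terminals require better links. Let $G=(V,E)$ be a connected undirected graph with terminals $T\subseteq V$ and priorities $P:T\to\{1,\dots,\ell\}$. *Level* $i$ is the set $T_i=\{t\in T:P(t)\ge i\}$, and we assume $T_\ell\neq\emptyset$. Installing edge $e$ at rate $i$ costs $c_i(e)$, where $0=c_0(e)\le c_1(e)\le\dots\le c_\ell(e)$.

**Definition 1 (Multi-level network).** Given rates $y:E\to\{0,\dots,\ell\}$, let $H_i$ be the subgraph on $V$ formed by the edges of rate at least $i$. The rates form a *network* if, for each $i$, the set $T_i$ lies in one component of $H_i$. Its cost is $\sum_e c_{y(e)}(e)$.

A *multi-level Steiner tree* (MLST) is a network whose installed edges form a tree. Deleting a lowest-rate edge of a cycle preserves feasibility, so the minimum cost $\mathrm{OPT}$ of an MLST is also the minimum cost of a network.

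Costs are *proportional* if $c_i(e)=i\,w(e)$ for positive lengths $w(e)$. We assume this everywhere except in Proposition 13. We write $d$ for distance in $(G,w)$, $d_H$ for distance in a graph $H$, and $\mathrm{st}(X)$ for the minimum weight of a Steiner tree on $X$.

**Definition 2 (Lightness).** A network has *lightness* at most $\Lambda$ if $w(H_i)\le\Lambda\,\mathrm{st}(T_i)$ for every $i$.

A network costs $\sum_i w(H_i)$, and $\mathrm{OPT}\ge\sum_i\mathrm{st}(T_i)$. Hence lightness $\Lambda$ implies cost at most $\Lambda\,\mathrm{OPT}$.

Ahmed, Darabi Sahneh, Hamm, Kobourov and Spence [2] proposed Algorithm GreedyMLST. It repeatedly finds the cheapest pair of remaining terminals, joins them by a shortest path, and discards the one of lower priority. Until cycles are pruned, every selected pair has a perfectly direct connection. The algorithm costs at most $2\ln|T|\cdot\mathrm{OPT}$, and this is tight up to a constant factor [2]. It is natural to ask how much of the logarithm remains if we keep the pairs but allow small detours. We also consider the analogous requirement for all higher levels at once.

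**Definition 3 (Stretch).** A network *serves* a pair of terminals $(v,u)$ with $P(u)\ge P(v)$ *with stretch* $\alpha$ if $d_{H_{P(v)}}(v,u)\le\alpha\,d(v,u)$. It is *$\alpha$-shallow* if
$$d_{H_{P(v)}}(v,T_j)\le\alpha\,d(v,T_j)\qquad\text{for all }v\in T\text{ and }P(v)<j\le\ell .$$

In a shallow road network, each village can reach a town, a city and the capital almost as quickly as if every road had been built.

### 1.1 Related work

For proportional costs, Charikar et al. [8] obtain an $e\rho$-approximation for the MLST problem, where $\rho$ is the ratio of a Steiner tree algorithm. Refinements appear in [1, 15]. For general costs, Darabi Sahneh et al. [10] break ties in priority and join each terminal to its nearest terminal of higher priority, which gives ratio $\lceil\log_2|T|\rceil+1$. Gholami and Hajiaghayi [12] show that the natural linear program for general costs has a logarithmic integrality gap. The constant-factor guarantees above concern total cost and do not bound path lengths.

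With one terminal above all others, a cheap shallow network is a *shallow-light tree*, studied by Awerbuch et al. [5] and Khuller et al. [16]. The optimal lightness for stretch $1+\varepsilon$ is $\Theta(1/\varepsilon)$. Using one such tree per level gives $O(\ell/\varepsilon)$. To our knowledge, no bound independent of both $\ell$ and $|T|$ has been given for nested sets of targets in general graphs.

Multi-priority spanners [3] preserve all distances within each level. For stretch below 3 this can force lightness $\Omega(|T|)$, as a complete bipartite graph shows. Bartal et al. [6] construct spanners of lightness $1+\delta$ in which pairs involving the $j$th most important vertex have stretch $\tilde O(\log j)/\delta$.

The closest techniques come from light spanners [7, 9, 17]. Le and Solomon [17] convert a suitable sparsity bound $\chi$ at each distance scale into lightness $\tilde O(\chi/\varepsilon+1/\varepsilon^2)$. We expect that their framework could be adapted to give our upper bound for shallow networks, at least up to its hidden logarithmic factors. Its $1/\varepsilon^2$ term, which they prove necessary for spanners, is too large for our bound on the greedy pairs.

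### 1.2 Our contributions

For proportional costs and $0<\varepsilon\le1$, we determine the worst-case price of both requirements up to constant factors.

- Serving the pairs of GreedyMLST with stretch $1+\varepsilon$ costs $\Theta(\min\{1/\varepsilon,\log|T|\})\,\mathrm{OPT}$ in the worst case, with the number of levels unrestricted (Theorems 8 and 9). The $O(1/\varepsilon)$ bound also holds for the pairs of [10].
- For every $\ell\ge2$, a $(1+\varepsilon)$-shallow network costs
$$\Theta\Big(\frac1\varepsilon\min\Big\{\ell,\ \frac1\varepsilon\log\frac2\varepsilon\Big\}\Big)\,\mathrm{OPT}$$
in the worst case (Theorems 10 and 11). In particular, the factor $\log(2/\varepsilon)$ is necessary.

We also show that any MLST can be turned into an $O(\delta^{-2})$-shallow network at $1+O(\delta)$ times its cost. Section 6 shows that constant bounds are impossible for trees and, for the greedy pairs, under non-proportional costs.

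The upper bounds rest on Theorem 6. From work on light spanners we borrow the idea of charging each distance scale to a drop in potential, treating nearby and distant shortcuts separately. Exchanges against a reference solution are also used for greedy Steiner forests [11, 13]. Our potential is the weight of an optimal Steiner tree on the endpoints of the links *still to be added*. It requires no hierarchical clustering, and it gives the linear dependence on $1/\varepsilon$.

## 2 Preliminaries

This section recalls the algorithms we build on and reduces the assignment of rates to a single-rate problem.

### 2.1 The metric closure and shallow-light trees

The *metric closure* on $X\subseteq V$ is the complete graph on $X$ with lengths $d$. The weight of its minimum spanning tree satisfies $\mathrm{mst}(X)\le2\,\mathrm{st}(X)$. Replacing closure edges by shortest paths of $G$ increases neither the total weight nor the distances between vertices of $X$.

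We use the following result of Khuller et al. [16]. Given a connected weighted graph, a root and $\varepsilon>0$, one can find in polynomial time a spanning tree that preserves all distances to the root within a factor $1+\varepsilon$ and weighs at most $1+2/\varepsilon$ times a minimum spanning tree.

### 2.2 Review of GreedyMLST

Let $\sigma(u,v)$ be the least cost of a $u$–$v$ path at rate $\min\{P(u),P(v)\}$. For proportional costs it equals $\min\{P(u),P(v)\}\,d(u,v)$. GreedyMLST starts with $S=T$. While $|S|>1$, it selects distinct $u,v\in S$ with $P(u)\ge P(v)$ and $\sigma(u,v)$ minimum, installs the corresponding path, and deletes $v$ from $S$. We call the resulting pairs $(v,u)$ the *greedy pairs*. Their $\sigma$-values sum to at most $2\ln|T|\cdot\mathrm{OPT}$ [2].

Consider a family of pairs $(v,u)$ of distinct terminals with $P(u)\ge P(v)$. We call it *separated* if any two of its members satisfy
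$$d(v,v')\ge\min\{d(v,u),\,d(v',u')\}.$$

**Lemma 4.** *For proportional costs, the greedy pairs are separated, however ties are broken. So are the pairs obtained by listing $T$ in nonincreasing order of priority and pairing each terminal after the first with a nearest earlier one.*

*Proof.* If GreedyMLST deletes $v$ before $v'$, then $P(v)\,d(v,u)=\sigma(v,u)\le\sigma(v,v')\le P(v)\,d(v,v')$. In the second family, if $v'$ is listed before $v$, then $d(v,u)\le d(v,v')$ by the choice of $u$. ∎

The second family is the one used in [10].

### 2.3 Assigning rates

The next lemma is a doubling argument in the style of [8], applied to tree weights.

**Lemma 5.** *Suppose that for each level $a$ we are given a subgraph $K_a$ of $G$ that connects $T_a$ and has weight at most $\Lambda\,\mathrm{mst}(T_a)$. Then we can compute a network of lightness at most $8\Lambda$ in which each $H_i$ contains some $K_a$ with $a\le i$.*

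*Proof.* Let $m_i=\max_{j\ge i}\mathrm{mst}(T_j)$. This sequence is nonincreasing, and $m_i\le2\,\mathrm{st}(T_i)$. Levels with $m_i=0$ have a single terminal and need no edges. Group the other levels by the value of $\lceil\log_2m_i\rceil$. Each group is an interval $[a,b]$, and we install $K_a$ at rate $b$. An edge installed several times keeps its highest rate.

If $i\in[a,b]$, then $H_i$ is the union of $K_a$ and the graphs installed for later groups. Hence
$$w(H_i)\le\Lambda\sum_{t\le\lceil\log_2m_i\rceil}2^t\le4\Lambda m_i\le8\Lambda\,\mathrm{st}(T_i).\qquad∎$$

## 3 A Kruskal-based routing algorithm

A *request* on $X\subseteq T$ is a triple $(v,U,\lambda)$ with $v\in X$, $\emptyset\ne U\subseteq X\setminus\{v\}$ and $\lambda\ge d(v,U)$. Algorithm Route handles short requests first and buys a connection only if the existing route is too long. This is the rule of the greedy spanner [4], with a set as the target.

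> **Algorithm** Route$(X,\text{ requests},\ \varepsilon)$
>
> 1. Let $F$ be a minimum spanning tree of the metric closure on $X$.
> 2. For each request $(v,U,\lambda)$, in nondecreasing order of $\lambda$: if $d_F(v,U)>(1+\varepsilon)\lambda$, choose $u\in U$ minimizing $d(v,u)$ and add to $F$ an edge $vu$ of length $\lambda$.
> 3. Replace each edge of $F$ by a shortest path in $G$, and return the union $K$.

The output connects $X$, has $w(K)\le w(F)$, and satisfies $d_K(v,U)\le(1+\varepsilon)\lambda$ for every request.

An edge $e=vu$ added in step 2 is a *link*, with *tail* $v$, *head* $u$ and length $\lambda_e$. Just before $e$ is added,
$$d_F(v,u)>(1+\varepsilon)\lambda_e.\tag{1}$$
Below, $r$ ranges over $\{2^t:t\in\mathbb Z\}$. An *$r$-link* is a link with length in $[r,2r)$. Let $F^{<r}$ consist of the initial tree and all links shorter than $r$. This graph is present before any $r$-link is added.

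A run has *density* at most $D$ if, for every $r$ and every walk of length at most $r$ in $F^{<r}$, at most $D$ of the $r$-links have their tail on the walk.

**Theorem 6.** *Let $0<\varepsilon\le1$, $D\ge1$ and $A=D+\min\{D/\varepsilon,\,1/\varepsilon^2\}$. A run of Route with density at most $D$ returns a graph of weight $O(A\log(2D))\cdot\mathrm{mst}(X)$.*

*Proof.* Fix a vertex $o\in X$. Let $X_r$ consist of $o$ and the endpoints of all links of length at least $r$. Define
$$\Phi(r)=\text{the minimum weight of a tree in }F^{<r}\text{ that contains }X_r .$$
As $r$ increases, $F^{<r}$ grows and $X_r$ shrinks. Thus $\Phi$ is nonincreasing, and $0\le\Phi\le\mathrm{mst}(X)$.

Let $M$ be the power of two with $224D\le M<448D$. Put $\Delta_r=\Phi(r)-\Phi(Mr)$, and let $N_r$ be the number of links of length at least $Mr$. The following lemma charges the $r$-links to the drop in potential and to much longer links.

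**Lemma 7.** *The number $n_r$ of $r$-links is at most $7D(4N_r+1)+1232\,A\,\Delta_r/r$.*

*Proof.* **Unfolding an optimal tree.** Let $\tau$ be a tree attaining $\Phi(r)$, and let $\tau'$ be its minimal subtree containing $X_{Mr}$. Then $w(\tau')\ge\Phi(Mr)$. Cut $\tau'$ into paths at the vertices of $X_{Mr}$ and at its vertices of degree at least 3. All its leaves lie in $X_{Mr}$, and $|X_{Mr}|\le2N_r+1$, so there are at most $4N_r+1$ paths. If $\tau'=\{o\}$, we take one trivial path.

The rest of $\tau$ consists of subtrees hanging from $\tau'$. Assign each to one path containing its attachment vertex. Turn each path into a walk with the same ends by making a depth-first round trip through each assigned subtree. Represent this walk by a new path, called a *strand*, with one edge of the same length for each step. Glue the strands at their ends as the paths were glued in $\tau'$. If $\tau'=\{o\}$, nothing is glued.

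We obtain a tree $Z$ with a map onto $\tau$ that preserves edge lengths. Every vertex of $X_{Mr}$ is the image of a strand end, and
$$w(Z)=2w(\tau)-w(\tau')\le\Phi(Mr)+2\Delta_r .$$
The endpoints of every $r$-link lie in $\tau$. Attach each $r$-link to $Z$ by choosing a preimage of each endpoint.

Consider a connected graph made of edges of $Z$ and $r$-links that contains all strand ends. Its image is a connected subgraph of $F^{<Mr}$ containing $X_{Mr}$, so it weighs at least $\Phi(Mr)$. This proves:

> $(\ast)$ By adding $r$-links to $Z$ and deleting parts of $Z$, while keeping all strand ends connected, we cannot reduce the weight by more than $2\Delta_r$.

We regard edges as line segments. Statement $(\ast)$ also applies when only part of an edge is deleted, since the dangling remainder can then be deleted too.

**Cells.** Identify a strand with an interval $[0,L]$. For $t=0,\dots,\lfloor L/r\rfloor$, its *cell* of index $t$ is $[tr,(t+1)r)\cap[0,L]$. The *window* of this cell is $[(t-3)r,(t+4)r]$. Assign each $r$-link to one cell containing its tail. The vertices of a cell map to a walk of length at most $r$ in $F^{<r}$, so each cell receives at most $D$ links.

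We divide the cells that receive a link into three kinds. A cell is *outer* if its window is not contained in $[0,L]$. Any other cell is *near* if all its links have their heads in its window, and *far* otherwise.

**Outer cells.** Each strand has at most seven outer cells. Together they receive at most $7D(4N_r+1)$ links.

**Far cells.** In each far cell, select one link whose head is outside the window. Draw an arc from a far cell $I$ to a far cell $I'$ in either of two cases:

- $I'$ is one of the six cells following $I$ on its strand;
- the selected head of $I$ lies in the interior of the window of $I'$.

A point is interior to at most seven windows, so all out-degrees are at most 13. There are no loops. Every subgraph of the underlying undirected graph has average degree at most 26, so that graph is 27-colorable. Let $\mathcal I$ be a largest color class. The windows of its cells have disjoint interiors, and these interiors contain no selected head of $\mathcal I$.

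Process the cells of $\mathcal I$ one at a time, maintaining a tree that starts as $Z$. The selected tail splits the current window into two open intervals, each of length at least $3r$. Earlier steps have neither deleted a point of these intervals nor attached a link to one, and the selected head is still in the tree. Adding the selected link therefore closes a cycle that contains one of the two intervals entirely. Delete that interval.

We again have a tree containing all strand ends. Its weight has dropped by more than $r$, because the link is shorter than $2r$. By $(\ast)$, $|\mathcal I|\,r\le2\Delta_r$. Hence far cells receive at most $54D\Delta_r/r$ links.

**Near cells.** Let a link $e$ of a near cell $I$ have endpoints $a<b$ in the window, and define its *saving* as $s_e=b-a-\lambda_e$. The interval $[a,b]$ maps to a walk in $F^{<r}$, so (1) gives $s_e>\varepsilon r$. Let $s_I$ be the largest saving of a link of $I$. We claim that the number of links of $I$ is at most
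$$\min\{D/\varepsilon,\ 88/\varepsilon^2\}\cdot s_I/r.\tag{2}$$
The first bound holds because $I$ has at most $D$ links and $s_I>\varepsilon r$.

For the second, put $\eta=\varepsilon r/3$, measure positions from the left end of the window, and give $e$ the *type* $(\lfloor a/\eta\rfloor,\lfloor s_e/\eta\rfloor)$. The number of possible types is at most
$$\Big(\frac{21}\varepsilon+1\Big)\Big(\frac{3s_I}{\varepsilon r}+1\Big)\le\frac{88\,s_I}{\varepsilon^2r}.$$
Suppose that a link $e'$ of $I$, with endpoints $a'<b'$, has the same type as $e$ and was added later. Then $\lambda_{e'}\ge\lambda_e$, and
$$|b'-b|\le|a'-a|+|s_{e'}-s_e|+\lambda_{e'}-\lambda_e<2\eta+\lambda_{e'}-\lambda_e .$$
Walk along the strand from $a'$ to $a$, cross $e$, and walk from $b$ to $b'$. The total length is less than $3\eta+\lambda_{e'}\le(1+\varepsilon)\lambda_{e'}$. The image of this walk was in $F$ before $e'$ was added, contradicting (1). So the links of $I$ have distinct types, which proves (2).

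Near cells whose indices agree modulo 7 have windows with disjoint interiors. In all such cells at once, we may replace the interval spanned by the link of largest saving with that link. Applying $(\ast)$ to each residue gives $\sum_I s_I\le14\Delta_r$. By (2), near cells receive at most $14\min\{D/\varepsilon,88/\varepsilon^2\}\,\Delta_r/r$ links.

Adding the three bounds proves the lemma. ∎

We now finish the proof of Theorem 6. Let $W$ be the total length of the links. By (1), every link is shorter than $\mathrm{mst}(X)$, so the following sums range over $r\le\mathrm{mst}(X)$. We have
$$\sum_r r\le2\,\mathrm{mst}(X),\qquad \sum_r rN_r=\sum_e\ \sum_{r\le\lambda_e/M}r\le\frac{2W}M,\qquad \sum_r\Delta_r\le\log_2M\cdot\mathrm{mst}(X).$$
The last bound holds because the sum telescopes on each residue class of $\log_2r$ modulo $\log_2M$. Lemma 7 now gives
$$W\le2\sum_r r\,n_r\le\frac{112D}{M}\,W+\big(28D+2464\,A\log_2M\big)\,\mathrm{mst}(X).$$
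The first term on the right is at most $W/2$. Hence $W=O(A\log(2D))\,\mathrm{mst}(X)$, and $w(K)\le\mathrm{mst}(X)+W$. ∎

### 3.1 Running time

Once the metric closure is known, Route needs one run of Dijkstra's algorithm per request. Each construction below calls it at most $\ell$ times, with at most $\ell|T|$ requests per call. The time is polynomial in the input size and $1/\varepsilon$. The Steiner trees defining $\Phi$ are used only in the analysis.

## 4 Routing the greedy pairs

**Theorem 8.** *Assume proportional costs and let $0<\varepsilon\le1$. Given a separated family of pairs, we can compute in polynomial time a network of lightness $O(1/\varepsilon)$ that serves every pair with stretch $1+\varepsilon$. In particular, the greedy pairs can be served in this way at cost $O(1/\varepsilon)\,\mathrm{OPT}$.*

*Proof.* For each level $a$, run Route on $X=T_a$ with a request $(v,\{u\},d(v,u))$ for each pair $(v,u)$ with $v\in T_a$. Note that $u\in T_a$ as well. Let $K_a$ be the output.

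By separation, the tails of any two $r$-links are at distance at least $r$ in $G$, and hence in $F$. A walk of length at most $r$ visits at most two of them, so the density is at most 2. Theorem 6 gives $w(K_a)=O(1/\varepsilon)\,\mathrm{mst}(T_a)$.

Now apply Lemma 5. For each pair $(v,u)$, the graph $H_{P(v)}$ contains some $K_a$ with $a\le P(v)$, and this $K_a$ contains the required path. ∎

### 4.1 Tightness

The tightness example in [2], taken from Imase and Waxman [14], relies on unfavorable choices among equally short paths. We use the same doubling pattern with slightly shrinking lengths, so that the expensive paths are forced.

**Theorem 9.** *For each integer $h\ge3$ there is an instance with proportional costs, $2^h+1$ terminals and $\ell=2h$, on which every network serving the greedy pairs with stretch less than $1+1/h$ costs at least $\frac h{4e}\,\mathrm{OPT}$. This holds however GreedyMLST breaks ties.*

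*Proof.* Let $V=T=\{0,1,\dots,2^h\}$ and $\beta=2/(1+1/h)$. Since $h\ge3$, we have $1+1/h\le\beta<2$. For $0\le j<h$, join consecutive multiples of $2^j$ by an edge of *order* $j$ and length $\beta^j$, and give the odd multiples of $2^j$ priority $h+j$. Give $0$ and $2^h$ priority $2h$. Installing the edges of order 0 at the top rate shows that $\mathrm{OPT}\le2h\cdot2^h$.

Let $x\ne x'$ be multiples of $2^j$, with $j<h$. We claim that every simple $x$–$x'$ path, other than a single edge of order $j$, has length at least $(1+1/h)\beta^j$. This is immediate if the path uses an edge of order greater than $j$, so suppose it does not. An edge of order $i$ has length $(\beta/2)^i$ per unit of the interval it spans.

- If $|x-x'|\ge2^{j+1}$, the length is therefore at least $2\beta^j$.
- If $|x-x'|=2^j$, the path stays between $x$ and $x'$, because none of its edges jumps over a multiple of $2^j$. It then uses only orders below $j$, so its length is at least $2\beta^{j-1}=(1+1/h)\beta^j$.

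Suppose the set $S$ of GreedyMLST consists of all multiples of $2^{j+1}$ and a nonempty set of odd multiples of $2^j$. By the claim, the minimum of $\sigma$ on $S$ is $(h+j)\beta^j$. It is attained exactly by the pairs $(v,v\pm2^j)$ with $v\in S$ an odd multiple of $2^j$. By induction, all greedy pairs have this form.

The claim also shows that serving such a pair with stretch less than $1+1/h$ requires its direct edge, at rate at least $h$. These edges are distinct, so the network costs at least
$$h\sum_{j=0}^{h-1}2^{h-j-1}\beta^j=h\,2^{h-1}\sum_{j=0}^{h-1}(1+1/h)^{-j}\ge\frac{h^22^{h-1}}e\ge\frac h{4e}\,\mathrm{OPT}.\qquad∎$$

For instances with at most $k$ terminals, take $h=\min\{\lfloor\log_2(k-1)\rfloor,\lceil1/\varepsilon\rceil-1\}$, and use the trivial bound $\mathrm{OPT}$ if $h<3$. Together with Theorem 8 and the $2\ln k$ bound of [2], this shows that the worst-case ratio is $\Theta(\min\{1/\varepsilon,\log k\})$.

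## 5 Shallow networks

Shallowness produces up to $\ell-1$ requests per terminal, and these need not be separated. We control the density by rounding lengths and serving higher levels first, since a path to a higher level also reaches every lower one.

**Theorem 10.** *Assume proportional costs and let $0<\varepsilon\le1$. In time polynomial in the input size and $1/\varepsilon$, we can compute a $(1+\varepsilon)$-shallow network of lightness*
$$\Lambda=O\Big(\frac1\varepsilon\min\Big\{\ell,\ \frac1\varepsilon\log\frac2\varepsilon\Big\}\Big).$$

*Proof.* By Lemma 5, it suffices to find for each $a$ a subgraph $K_a$ that connects $T_a$ and satisfies
$$w(K_a)=O(\Lambda)\,\mathrm{mst}(T_a),\qquad d_{K_a}(v,T_j)\le(1+\varepsilon)\,d(v,T_j)\quad\text{for }v\in T_a,\ j>P(v).\tag{3}$$
We take the lighter of two constructions.

For the first, fix $j>a$, contract $T_j$ to a root in the metric closure on $T_a$, and compute the tree of Khuller et al. The union of these trees over all $j$, together with a minimum spanning tree on $T_a$, gives the required distances. Its weight is at most $\ell(1+2/\varepsilon)\,\mathrm{mst}(T_a)$.

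For the second, let $\gamma=\varepsilon/3$. For each $v\in T_a$ and $j>P(v)$, create the request $(v,T_j,\lambda)$, where $\lambda$ is $d(v,T_j)$ rounded up to an integer power of $1+\gamma$. Run Route on $T_a$ with parameter $\gamma$, handling requests with equal $\lambda$ in nonincreasing order of $j$. The stretch is at most $(1+\gamma)^2\le1+\varepsilon$.

To bound the density, consider two $r$-links of the same length $\lambda$. Let the earlier one come from $(v,T_j,\lambda)$ and the later one from $(v',T_{j'},\lambda)$. Then $T_j\subseteq T_{j'}$. If $d_{F^{<r}}(v',v)\le\gamma r$, the earlier link would give $v'$ a route to $T_{j'}$ of length at most $(1+\gamma)\lambda$, and the later link would not be added. So their tails are more than $\gamma r$ apart in $F^{<r}$.

A walk of length at most $r$ therefore meets the tails of at most $1+1/\gamma$ links of any one length in $[r,2r)$. That interval contains at most $1+1/\gamma$ powers of $1+\gamma$. The density is thus at most $(1+1/\gamma)^2$, and Theorem 6 gives weight $O(\varepsilon^{-2}\log(2/\varepsilon))\,\mathrm{mst}(T_a)$. ∎

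### 5.1 Tightness

The usual bad instance for shallow-light trees joins a long path to a distant root. We attach many roots to one path, at distances chosen so that none helps to reach another.

**Theorem 11.** *For all $\ell\ge2$ and $0<\varepsilon\le1$, there is an instance with proportional costs and $\ell$ levels on which every $(1+\varepsilon)$-shallow network costs $\Omega\big(\varepsilon^{-1}\min\{\ell,\varepsilon^{-1}\log(2/\varepsilon)\}\big)\,\mathrm{OPT}$.*

*Proof.* Let $R_j=(1+2\varepsilon)^{j-1}/\varepsilon$, and let $k$ be the largest integer with $k\le\ell-1$ and $R_k\le\varepsilon^{-2}$. Then
$$k=\min\Big\{\ell-1,\ 1+\Big\lfloor\frac{\ln(1/\varepsilon)}{\ln(1+2\varepsilon)}\Big\rfloor\Big\}=\Omega\Big(\min\Big\{\ell,\frac1\varepsilon\log\frac2\varepsilon\Big\}\Big).$$
Take a path with unit edges on $n\ge\ell k/\varepsilon^2$ terminals of priority 1. Add *hubs* $z_1,\dots,z_k$, with $P(z_j)=j+1$ for $j<k$ and $P(z_k)=\ell$. Join $z_j$ to every path vertex by a *spoke* of length $R_j$. Installing the path at rate 1 and all spokes at one path vertex at rate $\ell$ gives $\mathrm{OPT}\le2n$.

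Fix $j\le k$ and a path vertex $x$. We have $T_{j+1}=\{z_j,\dots,z_k\}$ and $d(x,T_{j+1})=R_j$. Consider a route from $x$ to $T_{j+1}$ of length at most $(1+\varepsilon)R_j$. It ends with a spoke of $z_j$, since the spokes of later hubs are too long. The rest of the route joins two path vertices and has length at most $\varepsilon R_j\le1/\varepsilon<2R_1$. It therefore visits no hub.

Each spoke of $z_j$ is thus usable by at most $2\varepsilon R_j+1\le3\varepsilon R_j$ path vertices. So the installed spokes of $z_j$ have total length at least $n/(3\varepsilon)$. Summing over $j$, the network costs at least $kn/(3\varepsilon)\ge\frac k{6\varepsilon}\,\mathrm{OPT}$. ∎

### 5.2 Constant stretch at small extra cost

If a large constant stretch is acceptable, any approximation ratio for the proportional MLST problem can be nearly retained. The proof uses the rescaling idea of Bartal et al. [6].

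**Corollary 12.** *Assume proportional costs and fix $0<\delta\le1$. From any MLST $\mathcal T$ we can compute in polynomial time a $(2/\delta^2)$-shallow network of cost at most $(1+O(\delta))\,\mathrm{cost}(\mathcal T)$.*

*Proof.* Let $\mathcal T_i$ be the minimal subtree of $\mathcal T$ containing $T_i$, and let $w_i$ be its weight. These trees are nested, and $\sum_iw_i\le\mathrm{cost}(\mathcal T)$. Group the levels with $w_i>0$ by $\lceil\log_{1+\delta}w_i\rceil$.

For a group $[a,b]$, multiply the lengths of the edges of $\mathcal T_a$ by $\delta^2$. In the rescaled graph, compute $K_a$ as in (3) with $\varepsilon=1$, and install it at rate $b$. Its rescaled weight is $O(\delta^2w_a)$, so its edges outside $\mathcal T_a$ have original weight $O(\delta^2w_a)$. Rescaling increases no distance, and undoing it multiplies lengths by at most $\delta^{-2}$. Hence the network is $(2/\delta^2)$-shallow.

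For $i\in[a,b]$, the edges of $H_i$ inside $\mathcal T_a$ weigh at most $(1+\delta)w_i$. The other edges weigh $O(\delta^2)\sum_{a'}w_{a'}$, where $a'$ ranges over the first levels of this group and all later groups. This sum is bounded by a geometric series of total $O(w_i/\delta)$. Thus $w(H_i)\le(1+O(\delta))w_i$. ∎

## 6 Trees and non-proportional costs

We first show that **cycles are necessary** in Theorems 8 and 10, at any cost. Let $q\ge2$ be an integer and $n=q^2+1$. Take a path $a_1,\dots,a_n$ with unit edges and $P(a_i)=i$. Add a terminal $x$ of priority $n+1$, and edges $a_1a_n$ and $a_1x$ of length $q$. The greedy pairs are $(a_i,a_{i+1})$ for $i<n$, followed by $(a_n,x)$.

An MLST omits one edge of the cycle. If it omits $a_1a_n$, the distance from $a_n$ to $x$ grows from $2q$ to $q^2+q$. If it omits $a_ia_{i+1}$, the distance from $a_i$ to $T_{i+1}$ grows from 1 to at least $q$. So every MLST has stretch $\Omega(\sqrt{|T|})$ in both senses of Definition 3.

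Next we show that Theorem 8 **does not extend to arbitrary costs**. In that setting, a pair $(v,u)$ is served with stretch $\alpha$ if $H_{P(v)}$ contains a $v$–$u$ path whose cost at rate $P(v)$ is at most $\alpha\,\sigma(v,u)$.

**Proposition 13.** *For every $\alpha\ge1$ and integer $h\ge1$, there is an instance with non-proportional costs and $2^h+1$ terminals on which serving the greedy pairs with stretch $\alpha$ costs at least $\frac h{4\alpha}\,\mathrm{OPT}$.*

*Proof.* Use the graph from the proof of Theorem 9. For $j<h$, give the odd multiples of $2^j$ priority $j+1$, and give $0$ and $2^h$ priority $h+1$. An edge of order $j$ costs $2^j/(2\alpha)$ at rates $1,\dots,j+1$, and $2^h$ at higher rates. Join consecutive integers by additional edges costing 1 at every positive rate; these may be subdivided to keep the graph simple. They show that $\mathrm{OPT}\le2^h$.

Every pair has $\sigma(x,x')\ge|x-x'|/(2\alpha)$. Equality holds for $(v,v\pm2^j)$ when $v$ is an odd multiple of $2^j$. By the induction used in Theorem 9, the greedy pairs have this form.

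At rate $j+1$, a route from $v$ that avoids the two edges of order $j$ at $v$ pays at least $2^j$ to leave the interval $(v-2^j,v+2^j)$. This exceeds the allowed cost $2^{j-1}$, so one of those two edges must be installed. Different terminals force different edges, and the total cost is at least $\sum_{j<h}2^{h-j-1}\cdot2^j/(2\alpha)=h2^h/(4\alpha)$. ∎

## 7 Conclusion

For proportional costs, the pairs chosen by GreedyMLST can be joined almost directly at a constant multiple of the optimum. Short paths from every terminal to every higher level also cost only a constant factor, whatever the number of levels. In both cases we found the worst-case dependence on $\varepsilon$ up to constant factors, which we did not try to optimize.

One intermediate requirement remains open. Suppose each terminal $v$ needs a short path only to $T_{P(v)+1}$. Lightness $O(1/\varepsilon)$ suffices when all priorities are distinct (Theorem 8) or when $\ell$ is constant (Theorem 10). We do not know whether it suffices when there are many levels, each with many terminals.
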